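\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathbf A}
\newcommand{\G}{\mathbf G}
\newcommand{\I}{\mathbf I}
\newcommand{\Y}{\mathbf Y}
\newcommand{\mt}{\mathcal T}
\newcommand{\MP}{\mathbb P}
\newcommand{\bo}{\boldsymbol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\con}{co}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Counting Dimensions to Identify the Graph in Discrete Latent Bipartite Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{gu2025} that ranks of tensor unfoldings recover the number of latent variables and the graph of a discrete latent bipartite model in which every latent variable has two pure children. The proof reads each rank as the dimension of a space of functions of the latent vector. This has three benefits. First, both rank tests follow from inclusions of subspaces, with no need for Kruskal ranks or generic rank theorems. Second, the genericity used in the original proof becomes an explicit condition, which holds automatically for Noisy-Or networks and binary restricted Boltzmann machines. Third, the argument also settles the nongeneric parameters. The graph can fail to be identifiable there, and the same rank tests list exactly the graphs compatible with the observed distribution.
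\end{abstract}

\noindent\textbf{Keywords}: Algebraic Statistics, Graphical Model, Identifiability, Latent Variable, Tensor Unfolding.

\section{Introduction}

Noisy-Or networks, restricted Boltzmann machines (RBMs), and cognitive diagnostic models all explain categorical observations by a layer of categorical latent variables. A bipartite graph records which latent variables affect which observations. The latent variables take their meaning from this graph, so one wants to know when the observed distribution determines it. \citet[Theorem 1]{gu2025} gave a constructive answer: two pure children per latent variable suffice, and the graph can be read from the ranks of matrices obtained by unfolding the probability tensor. This article gives a simpler, self-contained proof.

The statement needs one clarification. Its printed form does not mention genericity, whereas its proof, through Lemma 3 of that paper, is for generic parameters. Some restriction is unavoidable: Section \ref{sec-toy} gives two models that satisfy all the printed hypotheses and have the same observed distribution but different graphs. We prove the generic theorem in full, and then determine what happens on the exceptional set.

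\subsection{Literature and Related Work}

Rank tests on unfoldings were developed for latent trees; see \citet{eriksson2005} and \citet{ishteva2013}. The closest work to ours is \citet{gu2025}. From it we take the plan of finding the pure children first and the other edges second, as well as the rank thresholds for both stages. The proof there rests on a Kruskal rank inequality for Khatri--Rao products, a generic rank lemma of \citet{allman2009}, a lengthy linear independence calculation, and four cases for the overlap of two parent sets.

Other results have different hypotheses. \citet{chen2024} use tensor rank and three pure children. \citet{lee2025} treat binary latent variables and replace the two identity blocks by triangular ones. They identify the graph by Kruskal's theorem when each latent variable has a further child outside these blocks. They obtain the number of latent variables from the rank of one large unfolding, as we do. Both \citet{kivva2021} and \citet{lee2025} assume that distinct parent configurations give distinct conditional distributions, and give examples showing the need for such assumptions in their settings. Our condition \eqref{eq-N} is weaker than that distinctness requirement. For Boolean factor models, \citet{lin2026} characterize identifiability without pure children.

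We also use the classical fact that an algebra of functions on a finite set, containing the constants, corresponds to a partition of the set. \citet[Theorem 8]{gordon2021} use a closely related statement about subspaces invariant under entrywise multiplication to study mixtures of product distributions. We prove the version we need.

\subsection{Our Contributions}

We attach to each observed variable the row space $W_j$ of its conditional probability table, viewed as a space of functions of the latent vector. Grouping observed variables multiplies these spaces. Each space contains the constants, so a product contains its factors. This last observation replaces all the rank estimates of the original proof.

For the first stage, we add one requirement to Gu's test for a pair: the two-way table of the pair must have rank $H$, the number of categories of a latent variable. A dimension count then gives $W_i=W_j=W_iW_j$. Hence the two variables measure one $H$-valued function of the latent vector, which generically must be a coordinate. For the second stage, multiplying by $W_j$ enlarges the space of functions that ignore the $k$th coordinate precisely when $Y_j$ depends on that coordinate.

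Section \ref{sec-model} describes the model, and Section \ref{sec-unfold} converts ranks into dimensions. Section \ref{sec-id} states the results and Section \ref{sec-disc} concludes. The proofs follow in the Supplementary Material and invoke no outside result beyond elementary linear algebra.

\section{General Model Setup}\label{sec-model}

\subsection{Notations and Background}

Write $[M]=\{1,\ldots,M\}$. The observed variables $Y_1,\ldots,Y_J$ take values in $\{0,\ldots,V-1\}$. The latent vector $\A=(A_1,\ldots,A_K)$ takes values in $\Omega=\{0,\ldots,H-1\}^K$. As in \citet{gu2025}, $H\ge2$ is known and $K\ge 1$ is unknown. The graph is a matrix $\G=(g_{j,k})\in\{0,1\}^{J\times K}$, and $\con(j)=\{k:g_{j,k}=1\}$ indexes the \emph{parents} of $Y_j$. We call $Y_j$ a \emph{pure child} of $A_k$ if $\con(j)=\{k\}$. The model is
\begin{equation}\label{eq-model}
\MP(\A=\bo a,\ \Y=\bo y)=\nu_{\bo a}\prod_{j=1}^J\MP(Y_j=y_j\mid \A_{\con(j)}=\bo a_{\con(j)}),
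\qquad \nu_{\bo a}>0\ \text{ for all }\bo a\in\Omega.
\end{equation}
Positivity of the $\nu_{\bo a}$ is a generic property that the original proof also uses. The latent distribution is otherwise arbitrary. Thus \eqref{eq-model} covers both directed and undirected bipartite models, with ``parent'' meaning ``neighbor'' in the latter.

\subsection{Model Assumptions}

The two assumptions are those of \citet{gu2025}.

\begin{assumption}\label{as-rank}
We have $V\ge H$, and the $V\times H$ conditional probability table of every pure child has rank $H$.
\end{assumption}

\begin{assumption}\label{as-edge}
For each $k\in\con(j)$, some two configurations in $\Omega$ that differ only in coordinate $k$ give different conditional distributions of $Y_j$.
\end{assumption}

We next make the required genericity explicit. Let $\varphi$ map $\Omega$ onto $\{0,\ldots,H-1\}$. Say that $Y_j$ \emph{measures} $\varphi$ if its distribution given $\A=\bo a$ depends only on $\varphi(\bo a)$, through a $V\times H$ table of rank $H$. For example, a pure child measures a coordinate. The condition is:
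\begin{equation}\label{eq-N}
\text{no two observed variables, each with at least two parents, measure the same }\varphi.\tag{N}
\end{equation}

\subsection{Model Examples}\label{sec-examples}

A variable that measures some $\varphi$ has only $H$ distinct conditional distributions. A variable with at least two parents has at least $H^2$ parent configurations. So \emph{\eqref{eq-N} can fail only if some table $\MP(Y_j\mid\A_{\con(j)})$ has two equal columns}. For unrestricted tables, this confines the parameters to finitely many proper affine subspaces. Hence \eqref{eq-N} holds generically, that is, outside a set of Lebesgue measure zero.

The same holds within each parametric family of \citet[Section 2.3]{gu2025}. In the main-effect, all-effect, and main-plus-interaction models with a strictly monotone link, a column determines its linear predictor. In a general RBM, it determines the log-odds of $Y_j=1$ against $Y_j=0$. These quantities are linear forms in the parameters, and different parent configurations give different forms. Equal columns therefore again confine the parameters to finitely many hyperplanes.

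For Noisy-Or networks and binary RBMs, \eqref{eq-N} is automatic. Here $H=2$, and the predictor is $b+\sum_{k\in\con(j)}w_ka_k$, with every $w_k\neq0$ by Assumption \ref{as-edge}. For nonzero $w,w'$, the list $0,w,w',w+w'$ contains at least three values. So no variable with two or more parents measures any $\varphi$.

\section{Unfoldings of the Population Tensor and Spaces of Functions}\label{sec-unfold}

Let $\mt$ be the probability tensor of $\Y$. For disjoint $S,S'\subseteq[J]$, the unfolding $[\mt]_{S,S'}$ is the matrix with entries $\MP(\Y_S=\bo y,\ \Y_{S'}=\bo y')$, with rows indexed by $\bo y$ and columns by $\bo y'$. We write $[\mt]_{S,:}$ when $S'=[J]\setminus S$. Define
\[
W_S=\spn\big\{\,\bo a\mapsto\MP(\Y_S=\bo y\mid\A=\bo a)\ :\ \bo y\in\{0,\ldots,V-1\}^{S}\big\}\subseteq\mathbb R^\Omega,
\]
and $W_j=W_{\{j\}}$. The product $UW$ of two subspaces of $\mathbb R^\Omega$ is the span of the pointwise products of their elements.

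For a map $\varphi$ on $\Omega$, let $F(\varphi)$ be the space of real functions of $\varphi(\bo a)$. It is closed under multiplication, and its dimension is the number of values of $\varphi$. For $L\subseteq[K]$, let $F_L$ be the space of functions of $\bo a_L$, which has dimension $H^{|L|}$. Both $W_\varnothing$ and $F_\varnothing$ consist of the constants. The first lemma restates the model in this notation.

\begin{lemma}\label{lem-space}
Under Assumptions \ref{as-rank} and \ref{as-edge}, the following hold.
\begin{itemize}
\item[(a)] We have $1\in W_S$. For disjoint $S$ and $S'$, we have $W_{S\cup S'}=W_SW_{S'}\supseteq W_S+W_{S'}$.
\item[(b)] For $\varphi$ onto $\{0,\ldots,H-1\}$, $Y_j$ measures $\varphi$ if and only if $W_j=F(\varphi)$. If $S$ consists of one pure child of each $A_k$ with $k\in L$, then $W_S=F_L$.
\item[(c)] We have $W_j\subseteq F_L$ if and only if $\con(j)\subseteq L$.
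\end{itemize}
\end{lemma}

\begin{lemma}\label{lem-rank}
For disjoint $S$ and $S'$, we have $\rank[\mt]_{S,S'}\le\min(\dim W_S,\dim W_{S'})$. If $W_S\subseteq W_{S'}$, then
\[
\rank[\mt]_{S,S'}=\dim W_S.
\]
Under Assumption \ref{as-rank}, this applies whenever $S'$ contains a pure child of every latent variable.
\end{lemma}

\section{Identifiability of the Bipartite Graph via Dimension Counting}\label{sec-id}

\subsection{Main Results}

\begin{definition}\label{def-id}
A model \eqref{eq-model} is \emph{admissible} if Assumptions \ref{as-rank} and \ref{as-edge} hold and, up to the order of the rows,
\[
\G=\begin{pmatrix}\I_K\\ \I_K\\ \G^\star\end{pmatrix}
\]
for some binary matrix $\G^\star$, which may be empty or have zero rows. Its graph is \emph{identifiable} if every admissible model with the same tensor $\mt$ has the same $K$ and, up to the order of the columns, the same $\G$.
\end{definition}

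The competing model in this definition need not be generic. Call two distinct indices $i,j$ \emph{twins} if
\begin{equation}\label{eq-twin}
\rank[\mt]_{\{i\},\{j\}}=H\qquad\text{and}\qquad\rank[\mt]_{\{i,j\},:}\le H.
\end{equation}
The following procedure uses only $\mt$ and $H$.

\medskip
\noindent\textbf{Step 1.} Choose a longest list of disjoint twin pairs $(p_1,q_1),\ldots,(p_m,q_m)$ for which $\rank[\mt]_{P,Q}=H^m$, where $P=\{p_1,\ldots,p_m\}$ and $Q=\{q_1,\ldots,q_m\}$. Call any such longest list a \emph{frame}.

\medskip
\noindent\textbf{Step 2.} Return $m$ and the following $J\times m$ binary matrix. Rows $p_k$ and $q_k$ are the $k$th unit vector. For $j\notin P\cup Q$, entry $(j,k)$ is $1$ exactly when
\begin{equation}\label{eq-edge}
\rank[\mt]_{(P\setminus\{p_k\})\cup\{j\},\;Q}>H^{m-1}.
\end{equation}

\begin{theorem}\label{thm-main}
For every admissible model, the procedure returns $m=K$. If \eqref{eq-N} holds, and in particular for generic parameters, then $\G$ is identifiable, and every choice of frame returns $\G$ up to a column permutation.
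\end{theorem}

The theorem follows from one proposition for each step. Neither needs \eqref{eq-N}.

\begin{proposition}[Twins Measure a Common Function]\label{prop-twin}
In an admissible model, distinct indices $i$ and $j$ are twins if and only if $Y_i$ and $Y_j$ measure a common $\varphi$.
\end{proposition}

\begin{proposition}[One Rank Reveals One Edge]\label{prop-edge}
In an admissible model, let $p_k\ne q_k$ index pure children of $A_k$ for each $k\in[K]$, and put $m=K$. For $j\notin P\cup Q$, inequality \eqref{eq-edge} holds if and only if $k\in\con(j)$.
\end{proposition}

Under \eqref{eq-N}, the proof of Theorem \ref{thm-main} shows that twins are exactly the pairs of pure children of one latent variable. Step 1 then needs no search: one groups the twins into classes and takes two indices from each class.

Condition \eqref{eq-N} loses nothing relative to the original argument. That argument relies on the criterion that $\rank[\mt]_{\{i,j\},:}\le H$ only for pure children of one latent variable \citep[Proposition 1]{gu2025}. By our Proposition \ref{prop-twin}, a pair violating \eqref{eq-N} also violates that criterion.

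\subsection{A Toy Example and a Counterexample}\label{sec-toy}

Take $V=H=K=2$, and let $\G$ have rows $10,10,01,01,11$, the graph of \citet[Section 4.2]{gu2025}. Then
\[
W_1=W_2=\spn\{1,a_1\},\qquad W_3=W_4=\spn\{1,a_2\},\qquad W_5=\spn\{1,f\},
\]
where $f(\bo a)=\MP(Y_5=1\mid\A=\bo a)$ depends on both coordinates. The products $W_1W_2$ and $W_3W_4$ have dimension two. The product for any other pair contains two different planes, so its dimension is at least three. Thus the twins are $\{1,2\}$ and $\{3,4\}$. With $P=\{1,3\}$ and $Q=\{2,4\}$, Step 2 finds both parents of $Y_5$, because $W_3W_5$ and $W_1W_5$ have dimension greater than two.

One more observed variable is enough to destroy identifiability. Let $A_1,A_2$ be independent fair bits, and let $\oplus$ denote addition modulo two. Obtain $Y_1,\ldots,Y_6$ from
\[
A_1,\quad A_1,\quad A_2,\quad A_2,\quad A_1\oplus A_2,\quad A_1\oplus A_2
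\]
by flipping each entry independently with probability $1/4$. The pair $\A'=(A_1,A_1\oplus A_2)$ also consists of independent fair bits, and $A_2=A_1'\oplus A_2'$. Taking $\A$ or $\A'$ as the latent vector gives two admissible directed models for the same $\Y$, with graphs
\[
\G^\top=\begin{pmatrix}1&1&0&0&1&1\\0&0&1&1&1&1\end{pmatrix},
\qquad
\G'^{\top}=\begin{pmatrix}1&1&1&1&0&0\\0&0&1&1&1&1\end{pmatrix}.
\]
Here $Y_3$ has one parent in $\G$ and two in $\G'$, so no column permutation relates them. Theorem 1 of \citet{gu2025} is therefore false if read as a claim about all parameters satisfying Assumptions \ref{as-rank} and \ref{as-edge}.

\subsection{Identifiability at the Remaining Parameters}

Recoding the latent vector, as in this example, is the only source of ambiguity. Call an output of the procedure \emph{consistent} if any two indices whose rows equal the same unit vector are twins. This can be checked from $\mt$.

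\begin{proposition}\label{prop-all}
Let $\mt$ come from an admissible model. As the frame varies, the consistent outputs are exactly the graphs of the admissible models with tensor $\mt$.
\end{proposition}

Thus $\G$ is identifiable if and only if all consistent outputs agree up to column permutation. Ranks of unfoldings decide whether this is so, and they recover $\G$ at every admissible parameter where it is identifiable in the sense of Definition \ref{def-id}. Theorem \ref{thm-main} does not depend on this proposition.

\section{Discussion}\label{sec-disc}

The proof gives the two sets of pure children separate roles. The set $Q$ generates all functions of the latent vector, which makes dimensions observable as ranks. The set $P$ generates the spaces $F_{[K]\setminus\{k\}}$, against which the edges are tested. Genericity enters only to ensure that a function measured by two variables is a coordinate.

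Our results concern the population tensor and a known $H$. Estimation from a sample would require lower bounds on the nonzero singular values of the unfoldings, which a dimension count does not provide.

\clearpage
\section*{Supplementary Material}
\appendix

Section A proves Propositions \ref{prop-twin} and \ref{prop-edge} and deduces Theorem \ref{thm-main}. Section B verifies the two lemmas and proves Proposition \ref{prop-all}.

\section{Proofs of the Main Results}

\subsection{Proof of Proposition \ref{prop-twin}}

If both variables measure $\varphi$, then $W_i=W_j=W_{\{i,j\}}=F(\varphi)$ by Lemma \ref{lem-space}. This space has dimension $H$, so Lemma \ref{lem-rank} gives \eqref{eq-twin}.

Conversely, let $i,j$ be twins. If they are pure children of the same latent variable, they measure that coordinate. Otherwise every latent variable has a pure child outside $\{i,j\}$, and Lemma \ref{lem-rank} turns \eqref{eq-twin} into
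\[
\dim (W_iW_j)\le H\le\min(\dim W_i,\dim W_j).
\]
Since $W_iW_j$ contains $W_i$ and $W_j$, all three are one space $W$. It has dimension $H$, contains $1$, and is closed under multiplication.

Partition $\Omega$ by placing two points in the same block if every function in $W$ agrees on them. Given a block $C$ and a point $\bo b\notin C$, some function in $W$ separates them. After a shift and a rescaling, it equals $1$ on $C$ and $0$ at $\bo b$. The product of these functions over $\bo b\notin C$ is the indicator of $C$, and it lies in $W$. So $W$ is the space of all functions constant on blocks, and there are $H$ blocks. Numbering the blocks gives $\varphi$ with $W_i=W_j=F(\varphi)$, and Lemma \ref{lem-space}(b) finishes the proof. \qed

\subsection{Proof of Proposition \ref{prop-edge}}

Put $U=W_{P\setminus\{p_k\}}=F_{[K]\setminus\{k\}}$, a space of dimension $H^{K-1}$. By Lemmas \ref{lem-space} and \ref{lem-rank}, the rank in \eqref{eq-edge} is $\dim(UW_j)$, and $UW_j\supseteq U+W_j$. Since $U$ is closed under multiplication, $UW_j=U$ if and only if $W_j\subseteq U$. By Lemma \ref{lem-space}(c), this happens if and only if $k\notin\con(j)$. \qed

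\subsection{Proof of Theorem \ref{thm-main}}

By Lemma \ref{lem-rank}, no unfolding has rank above $|\Omega|=H^K$. Choosing two pure children of each latent variable gives $K$ disjoint pairs. They are twins by Proposition \ref{prop-twin}, and $\rank[\mt]_{P,Q}=\dim F_{[K]}=H^K$. So frames have length $K$, and each such choice is a frame, which we call a \emph{pure frame} of the model. By Proposition \ref{prop-edge}, a pure frame returns $\G$, with the columns in the order of the pairs.

Now assume \eqref{eq-N}, which holds generically by Section \ref{sec-examples}. Twins $i,j$ measure a common $\varphi$, so $W_i=W_j$, and this space contains a nonconstant function. Lemma \ref{lem-space}(c) gives $\con(i)=\con(j)\neq\varnothing$, and \eqref{eq-N} makes this set a singleton. Each pair in a frame therefore consists of pure children of one latent variable. All $K$ latent variables occur, since otherwise $W_P\subseteq F_L$ with $|L|<K$, contradicting $\rank[\mt]_{P,Q}=H^K$. Hence every frame is pure and returns $\G$ up to a column permutation.

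Finally, take any other admissible model with tensor $\mt$. By the first paragraph applied to that model, its graph is the output of some frame of $\mt$. It therefore equals $\G$ up to a column permutation. \qed

\section{Proofs of Supporting Results}

Write $f_{S,\bo y}(\bo a)=\MP(\Y_S=\bo y\mid\A=\bo a)$ for the functions spanning $W_S$.

\subsection{Proof of Lemma \ref{lem-space}}

(a) We have $\sum_{\bo y}f_{S,\bo y}=1$, and \eqref{eq-model} gives $f_{S\cup S',(\bo y,\bo y')}=f_{S,\bo y}f_{S',\bo y'}$. The inclusion holds because both factors contain $1$.

(b) The inclusion $W_j\subseteq F(\varphi)$ says that the conditional distribution of $Y_j$ depends only on $\varphi(\bo a)$. In that case $\dim W_j$ is the rank of the resulting $V\times H$ table. As $\dim F(\varphi)=H$, the first claim follows. By Assumption \ref{as-rank}, a pure child of $A_k$ then has $W_j=F_{\{k\}}$. The indicator of a value of $\bo a_L$ is a product of indicators of values of its coordinates, so (a) gives $W_S=F_L$.

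(c) The ``if'' part follows from \eqref{eq-model}. If $k\in\con(j)\setminus L$, then by Assumption \ref{as-edge} some function in $W_j$ varies with coordinate $k$, and so lies outside $F_L$. \qed

\subsection{Proof of Lemma \ref{lem-rank}}

Since every $\nu_{\bo a}$ is positive, $\langle u,w\rangle=\sum_{\bo a}\nu_{\bo a}u(\bo a)w(\bo a)$ is an inner product on $\mathbb R^\Omega$. By \eqref{eq-model}, the entries of $[\mt]_{S,S'}$ are $\langle f_{S,\bo y},f_{S',\bo y'}\rangle$. Thus the linear map $u\mapsto(\langle u,f_{S',\bo y'}\rangle)_{\bo y'}$ sends $W_S$ onto the row space of $[\mt]_{S,S'}$. This and transposition give the upper bound. The kernel of the map is $W_S\cap W_{S'}^{\perp}$, which is zero if $W_S\subseteq W_{S'}$. If $S'$ contains a pure child of every latent variable, then $W_{S'}=\mathbb R^\Omega$ by Lemma \ref{lem-space}(a,b). \qed

\subsection{Proof of Proposition \ref{prop-all}}

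The graph of an admissible model with tensor $\mt$ is the output of one of its pure frames. It is consistent by Assumption \ref{as-rank} and Proposition \ref{prop-twin}.

Conversely, fix an admissible model with tensor $\mt$, and a frame whose output $\G'$ is consistent. The frame has length $K$, and its $k$th pair measures some $\varphi_k$. Put $\Phi=(\varphi_1,\ldots,\varphi_K):\Omega\to\Omega$. Then $W_P\subseteq F(\Phi)$ and $\dim W_P\ge\rank[\mt]_{P,Q}=H^K$. So $\Phi$ takes $H^K$ values and is a bijection.

Take $\A'=\Phi(\A)$ as a new latent vector. It has full support, and the observed variables are independent given $\A'$. Join $Y_j$ to $A'_k$ if changing only the $k$th coordinate of $\A'$ can change the conditional distribution of $Y_j$. Changing the unjoined coordinates one at a time shows that this distribution depends only on the joined ones. We thus have a model of the form \eqref{eq-model} with tensor $\mt$, and it satisfies Assumption \ref{as-edge} by construction.

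In the new model, $Y_{p_k}$ and $Y_{q_k}$ are pure children of $A'_k$ with tables of rank $H$. The proof of Proposition \ref{prop-edge} uses Assumption \ref{as-rank} only for indices in $P\cup Q$, so it shows that the new graph is $\G'$. By consistency, any further pure child $Y_j$ of $A'_k$ has $\rank[\mt]_{\{j\},\{p_k\}}=H$. Its table therefore has rank $H$, by the upper bound in Lemma \ref{lem-rank}. So Assumption \ref{as-rank} holds as well, and the new model is admissible. \qed

\end{document}
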